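\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{On the Restricted Isometry Property of\\ Power Residue Matrices: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central question in compressed sensing is to find explicit matrices whose restricted isometry property (RIP) goes beyond the square-root bottleneck.
Satake and Gu showed that, under the generalized Paley graph conjecture, partial Fourier matrices indexed by power residues modulo primes achieve this.
Their proof relies on the multiscale theorem which converts flat RIP into RIP.
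In this paper, we give a short and self-contained proof, which adds up the eigenvalue equation over the largest coordinates of an eigenvector.
It also removes a logarithmic factor from the RIP constant and widens the range of parameters.
\end{abstract}

\section{Introduction}
\label{sect-intro}
The {\it restricted isometry property} ({\it RIP}) is a standard guarantee that sparse signals can be recovered from few linear measurements.

\begin{definition}[Restricted isometry property, RIP]
Let $K\geq 1$ and $\delta\geq 0$.
A complex $M\times N$ matrix $\Phi$ has the {\it $(K,\delta)$-RIP} if
\[
 \bigl|\,\|\Phi\mathbf{x}\|^2-\|\mathbf{x}\|^2\bigr|\leq\delta\|\mathbf{x}\|^2
\]
in the $\ell_2$ norm whenever the support of $\mathbf{x}\in\mathbb{C}^N$ has size at most $K$.
\end{definition}

Recovery is guaranteed once $\delta<\sqrt2-1$ (Cand\`es~\cite{Ca2008}).
If the columns of $\Phi$ are unit vectors whose pairwise inner products have modulus at most $\mu$, then Gershgorin's circle theorem gives the $(K,(K-1)\mu)$-RIP.
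For $N\geq 2M$, however, the Welch bound~\cite{W1974} forces $\mu=\Omega(M^{-1/2})$, so this argument stops at $K=O(\sqrt M)$.
This is the {\it square-root bottleneck}.

\begin{problem}[\cite{BDFKK2011}]
\label{prob}
Find explicit $M\times N$ matrices, with $N\geq 2M$ say, which have the $(\Omega(M^\gamma),\delta)$-RIP for constants $\gamma>1/2$ and $\delta<\sqrt2-1$.
\end{problem}

Bourgain, Dilworth, Ford, Konyagin and Kutzarova~\cite{BDFKK2011} solved this problem with $\gamma$ slightly above $1/2$; see also~\cite{FKS2022}.
Recently K\"ummerle and Mixon~\cite{KM2026} reached every $\gamma<2/3$ with another family of matrices, using an incidence theorem of Zahl.

For matrices built from power residues, the known results are conditional.
Bandeira, Mixon and Moreira~\cite{BMM2017} treated the Paley matrix for primes $p\equiv1\pmod 4$, and Satake~\cite{S2021} treated it for all odd primes.
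Satake and Gu~\cite{SG2020} considered the matrices $\Phi_p^{(k)}$ defined by $k$-th power residues (Definition~\ref{def-Phi}) and proved Theorem~\ref{thm-main} below.
These three proofs follow the same route.
They first verify the {\it flat RIP}, a bound for $\langle\sum_{i\in I}\phi_i,\sum_{j\in J}\phi_j\rangle$ over disjoint sets of columns of all sizes up to $K$.
They then quote the theorem that flat RIP implies RIP~\cite{BFMW2013,BDFKK2011}, whose proof is a multiscale decomposition and costs a factor $\log K$.

In this paper, we give a proof which needs neither step.

\begin{theorem}[{\cite[Theorem 3]{SG2020}}]
\label{thm-main}
Under the generalized Paley graph conjecture, there is $\varepsilon_0>0$ with the following property.
Given $0\leq\varepsilon_1<\varepsilon_2<\varepsilon_0$, there is $\gamma>1/2$ such that, for all large primes $p$ and all divisors $k$ of $p-1$ with $p^{\varepsilon_1}<k\leq p^{\varepsilon_2}$, the $M\times p$ matrix $\Phi_p^{(k)}$, where $M=(p+k-1)/k$, has the $(M^\gamma,o(1))$-RIP.
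\end{theorem}

The idea is to return to Gershgorin's argument, which reads the equation $A\mathbf{x}=\lambda\mathbf{x}$ in the row where $\mathbf{x}$ is largest.
The conjecture gives no cancellation in a single row, but it does in more than $p^\alpha$ rows taken together.
So we use the roughly $2p^\alpha$ rows where $\mathbf{x}$ is largest.
Apart from the conjecture, the proof uses only the orthogonality of characters and the spectral theorem for Hermitian matrices.
It also gives the quantitative theorem of~\cite{SG2020} in a stronger form; see Table~\ref{table-1} and Remark~\ref{rmk-quant}.
Earlier ideas behind the argument are credited in Remark~\ref{rmk-credit}.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
Ref. & Matrix & $\delta$ & Lower limit on $\tau$ & Flat RIP\\ \hline
\cite{S2021} & Paley & $300\,p^{\tau-1/2}\log K$ & $\tau>\alpha+\beta$ & used\\ \hline
\cite{SG2020} & $\Phi_p^{(k)}$ & $150(k-1)p^{\tau-1/2}\log K$ & $\tau>\alpha+\beta$ & used\\ \hline
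This paper & $\Phi_p^{(k)}$ & $38(k-1)p^{\tau-1/2}$ & $\tau\geq\alpha$ & not used\\ \hline
\end{tabular}
\caption{RIP constants obtained for $K=p^{\tau+\beta}$ from the property $\mathcal{P}(\alpha,\beta)$ of Section~\ref{sect-prelim}.}
\label{table-1}
\end{table}

Section~\ref{sect-prelim} fixes notation and states the conjecture.
Section~\ref{sect-const} recalls the matrices, and Section~\ref{sect-proof} contains the proof.

\section{Preliminaries}
\label{sect-prelim}

\subsection{Finite fields and characters}
Let $p$ be an odd prime, and write $\psi(a):=\exp(2\pi\sqrt{-1}\,a/p)$ for $a\in\F_p$.
Multiplicative characters are extended to $\F_p$ by $\chi(0):=0$.
For a divisor $k\geq2$ of $p-1$, the non-zero $k$-th powers form a subgroup $R_p^{(k)}$ of index $k$ in $\F_p^*$.
Let $X_k$ be the set of the $k-1$ non-trivial multiplicative characters which equal $1$ on $R_p^{(k)}$.
Orthogonality in $\F_p^*/R_p^{(k)}$ gives
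\begin{equation}
\label{eq-w}
 w(b):=1+\sum_{\chi\in X_k}\chi(b)=
 \begin{cases}
 1 & \text{if } b=0,\\
 k & \text{if } b\in R_p^{(k)},\\
 0 & \text{otherwise.}
 \end{cases}
\end{equation}

\subsection{Gauss sums}
For a non-trivial multiplicative character $\chi$, put $G(\chi):=\sum_{b\in\F_p}\chi(b)\psi(b)$.
We need the classical identities
\begin{equation}
\label{eq-Gauss}
 \sum_{b\in\F_p}\chi(b)\psi(ab)=G(\chi)\overline{\chi}(a)\quad(a\in\F_p),
 \qquad |G(\chi)|=\sqrt p.
\end{equation}
In the first, both sides vanish if $a=0$, and otherwise we substitute $b\mapsto b/a$.
Parseval's identity applied to the first gives $(p-1)|G(\chi)|^2=p(p-1)$, which is the second.

\subsection{Generalized Paley graph conjecture}
Let $0<\alpha\leq1$ and $\beta>0$.
We say that $p$ has the {\it property $\mathcal{P}(\alpha,\beta)$} if
\begin{equation}
\label{eq-pgc}
 \Bigl|\sum_{s\in S,\,t\in T}\chi(s-t)\Bigr|\leq p^{-\beta}|S||T|
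\end{equation}
for all non-trivial multiplicative characters $\chi$ and all $S,T\subset\F_p$ with more than $p^\alpha$ elements each.
The hypothesis used in~\cite{SG2020} is the following.

\begin{conjecture}[Generalized Paley graph conjecture]
\label{conj-pgc}
For every $0<\alpha\leq1$ there is $\beta>0$ such that all sufficiently large primes have the property $\mathcal{P}(\alpha,\beta)$.
\end{conjecture}

\begin{remark}
As in~\cite{SG2020}, we need the conjecture for only one $\alpha<1/2$.
To our knowledge this is still open.
Cochrane~\cite{C2026} recently showed that the sum in (\ref{eq-pgc}) has modulus strictly less than $|S||T|$ when $|S|,|T|\geq10p^{2/5}$, but that result gives no power saving.
\end{remark}

\section{Construction of matrices}
\label{sect-const}
The matrices consist of weighted rows of the discrete Fourier matrix.

\begin{definition}[{\cite[Definition 13]{SG2020}}]
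\label{def-Phi}
Let $k\geq2$ divide $p-1$.
The matrix $\Phi_p^{(k)}$ has rows indexed by $b\in\{0\}\cup R_p^{(k)}$ and columns $\phi_s$ indexed by $s\in\F_p$.
With $w$ as in (\ref{eq-w}), its entries are
\[
 \phi_s(b):=\sqrt{\frac{w(b)}{p}}\;\psi(bs).
\]
Thus it has $M=(p+k-1)/k$ rows and $N=p$ columns.
\end{definition}

\begin{remark}
The matrix $\Phi_p^{(2)}$ is the Paley matrix with one column removed.
For $k=o(p)$, the compression ratio $N/M$ is asymptotic to $k$.
As noted in~\cite{SG2020}, a theorem of Ford~\cite[Theorem 7]{F2008} shows that infinitely many primes admit a divisor $k$ as in Theorem~\ref{thm-main}.
That fact plays no part in the proof below.
\end{remark}

\section{Proof of theorems}
\label{sect-proof}
We obtain Theorem~\ref{thm-main} from the following estimate, which holds at every sparsity level.

\begin{theorem}
\label{thm-main1}
Let $p$ have the property $\mathcal{P}(\alpha,\beta)$, and let $k\geq2$ divide $p-1$.
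Then for every $K\geq1$, the matrix $\Phi_p^{(k)}$ has the $(K,\delta)$-RIP with
\begin{equation}
\label{eq-delta}
 \delta=\frac{k-1}{\sqrt p}\bigl(2p^{\alpha}+36p^{-\beta}K\bigr).
\end{equation}
\end{theorem}

\begin{remark}
\label{rmk-quant}
If $k\leq p^{\varepsilon_2}$ and $\tau\geq\alpha$, then (\ref{eq-delta}) gives the
\[
 \bigl(p^{\tau+\beta},\;38p^{\tau+\varepsilon_2-1/2}\bigr)\text{-RIP}.
\]
This contains \cite[Theorem 16]{SG2020}, which gives the same sparsity with $\delta=O(p^{\tau+\varepsilon_2-1/2+o(1)})$ under further conditions, including $\alpha+2\beta<1/2$ and $\tau>\alpha+\beta$.
In particular, all values of $\varepsilon_0$ and $\gamma$ obtained in~\cite{SG2020} are obtained here.
\end{remark}

We first deduce the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Fix $0<\alpha<1/2$, take $\beta$ from Conjecture~\ref{conj-pgc}, and put $\varepsilon_0:=\min\{\beta,1/2-\alpha\}$.
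Given $\varepsilon_2<\varepsilon_0$, put $c:=(\varepsilon_0-\varepsilon_2)/2$ and $\gamma:=1/2+c$.
For large $p$ and $1<k\leq p^{\varepsilon_2}$, Theorem~\ref{thm-main1} with $K=M^\gamma\leq p^{1/2+c}$ gives $\delta\leq2p^{-2c}+36p^{-c}=o(1)$.
\end{proof}

\subsection{Two key lemmas}
The first lemma removes absolute values from a sum while keeping at least half of its terms.

\begin{lemma}
\label{lem-half}
For any finite family $(z_i)_{i\in I}$ of complex numbers, there is $J\subset I$ with $|J|\geq|I|/2$ such that
\[
 \sum_{i\in I}|z_i|\leq6\,\Bigl|\sum_{i\in J}z_i\Bigr|.
\]
\end{lemma}

\begin{proof}
Let $D$ be the maximum of $|\sum_{i\in J}z_i|$ over all $J\subset I$ with $|J|\geq|I|/2$.
Let $H$ be the larger of the sets $\{i:\operatorname{Re}z_i\geq0\}$ and $\{i:\operatorname{Re}z_i<0\}$ (either one in case of a tie).
Then
\[
 \sum_{i\in I}|\operatorname{Re}z_i|
 =\Bigl|\operatorname{Re}\Bigl(2\sum_{i\in H}z_i-\sum_{i\in I}z_i\Bigr)\Bigr|\leq3D.
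\]
The imaginary parts satisfy the same bound, so $\sum_{i\in I}|z_i|\leq6D$.
\end{proof}

The second lemma is Gershgorin's argument with several rows.

\begin{lemma}
\label{lem-eig}
Let $m,\eta>0$, and let $A=(a_{st})$ be a complex $n\times n$ matrix with zero diagonal and all $|a_{st}|\leq1$.
Suppose that
\begin{equation}
\label{eq-hyp}
 \Bigl|\sum_{s\in S,\,t\in T}a_{st}\Bigr|\leq\eta|S||T|
 \quad\text{whenever } |S|,|T|>m.
\end{equation}
Then every eigenvalue $\lambda$ of $A$ satisfies $|\lambda|\leq2m+36\eta n$.
\end{lemma}

\begin{proof}
Let $A\mathbf{x}=\lambda\mathbf{x}$ with $\mathbf{x}\neq0$, and put $r:=\min\{n,\lfloor2m\rfloor+1\}$.
Let $L$ be a set of $r$ indices at which $|x_s|$ is largest, and scale $\mathbf{x}$ so that $\sum_{s\in L}|x_s|=r$.
Then $|x_t|\leq1$ for all $t\notin L$.
Adding up the rows in $L$, we get
\begin{equation}
\label{eq-rows}
 r|\lambda|=\sum_{s\in L}\Bigl|\sum_{t=1}^{n}a_{st}x_t\Bigr|\leq(r-1)r+E,
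 \qquad E:=\sum_{s\in L}\Bigl|\sum_{t\notin L}a_{st}x_t\Bigr|,
\end{equation}
since each $t\in L$ contributes at most $(r-1)|x_t|$.

If $r=n$, then $E=0$.
Otherwise $n>r>2m$, and we apply Lemma~\ref{lem-half} twice.
This gives first $S\subset L$ with $|S|\geq r/2>m$, and then $T\subset\{1,\ldots,n\}$ with $|T|\geq n/2>m$, such that
\[
 E\leq6\,\Bigl|\sum_{t\notin L}x_t\sum_{s\in S}a_{st}\Bigr|
 \leq6\sum_{t=1}^{n}\Bigl|\sum_{s\in S}a_{st}\Bigr|
 \leq36\,\Bigl|\sum_{s\in S,\,t\in T}a_{st}\Bigr|
 \leq36\eta rn.
\]
Here the second inequality uses $|x_t|\leq1$ for $t\notin L$, and the last uses (\ref{eq-hyp}).
Dividing (\ref{eq-rows}) by $r$ and using $r-1\leq2m$ proves the lemma.
\end{proof}

\begin{remark}
\label{rmk-credit}
The use of $r$ rows in Gershgorin's theorem goes back at least to Solov'ev~\cite{So1984}; see also~\cite{BM1994}.
Those bounds involve only the moduli of the off-diagonal entries, whereas Lemma~\ref{lem-eig} keeps the cancellation between rows.
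Lemma~\ref{lem-half} is the sign-splitting step from the theory of the cut norm (\cite{FK1999}, \cite[Lemma 9]{N2009}), arranged so that the resulting set is large.

The closest inequality we know is that of Nikiforov~\cite[Theorem 3]{N2009}: if all $|a_{st}|\leq1$, then the spectral norm of $A$ is at most $4\max_{S,T}|\sum_{s\in S,t\in T}a_{st}|^{1/2}$.
Under (\ref{eq-hyp}) and for $n\geq m/\eta$, this gives $4\sqrt{\eta}\,n$.
It could be used to get Theorem~\ref{thm-main} with a smaller $\varepsilon_0$, but the exponents of~\cite{SG2020} need the linear dependence on $\eta$ in Lemma~\ref{lem-eig}.
Gershgorin's theorem also appears in~\cite{KM2026}, where it handles the small entries of a Gram matrix and a flat RIP estimate handles the large ones.
\end{remark}

\subsection{Proof of Theorem~\ref{thm-main1}}

\begin{proof}[Proof of Theorem~\ref{thm-main1}]
By (\ref{eq-w}) and (\ref{eq-Gauss}), for all $s,t\in\F_p$,
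\begin{equation}
\label{eq-gram}
 \langle\phi_s,\phi_t\rangle
 =\frac1p\sum_{b\in\F_p}\Bigl(1+\sum_{\chi\in X_k}\chi(b)\Bigr)\psi\bigl(b(s-t)\bigr)
 =\mathbf{1}_{s=t}+\frac{k-1}{\sqrt p}\,a_{st},
\end{equation}
where
\[
 a_{st}:=\frac{1}{k-1}\sum_{\chi\in X_k}\frac{G(\chi)}{\sqrt p}\;\overline{\chi}(s-t).
\]
Let $\mathbf{x}\neq0$ have support $U\subset\F_p$ with $|U|\leq K$, and put $A:=(a_{st})_{s,t\in U}$.
This matrix is an average of the matrices $(\overline{\chi}(s-t))_{s,t\in U}$, each multiplied by a scalar of modulus $1$.
Hence, by $\mathcal{P}(\alpha,\beta)$ and the triangle inequality, it satisfies the hypotheses of Lemma~\ref{lem-eig} with $m=p^\alpha$ and $\eta=p^{-\beta}$.
It is also Hermitian by (\ref{eq-gram}).
The spectral theorem and Lemma~\ref{lem-eig} therefore give
\begin{align*}
 \bigl|\,\|\Phi_p^{(k)}\mathbf{x}\|^2-\|\mathbf{x}\|^2\bigr|
 &=\frac{k-1}{\sqrt p}\,\Bigl|\sum_{s,t\in U}a_{st}x_s\overline{x_t}\Bigr|\\
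 &\leq\frac{k-1}{\sqrt p}\bigl(2p^\alpha+36p^{-\beta}K\bigr)\|\mathbf{x}\|^2.\qedhere
\end{align*}
\end{proof}

\end{document}
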